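# A Uniform Oracle Property with Exact Constant for Functional Sparsity in Longitudinal Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider varying coefficient models for longitudinal data in which each of $p$ coefficient functions may vanish on unknown intervals or on the whole domain. There are $n$ subjects, each with a bounded number of visits at independent random times. The covariates are bounded and satisfy a sparse eigenvalue condition. The coefficients lie in a Sobolev ball of integer order $r$, and boundedly many of them are active in any window of length $\ell$. For sub-Gaussian errors and $\ell\gg n^{-1/(2r+1)}\log(pn)$, we construct an estimator with two properties that hold uniformly over this class. With probability tending to one, it vanishes on all null intervals of length at least $\ell$. Its risk is asymptotically at most an explicit Pinsker-type bound. For Gaussian errors, this bound is the exact asymptotic minimax risk of an oracle who knows those intervals and the within-subject covariance. The estimator needs no knowledge of the covariance or of the Sobolev ball, and finite error variance suffices if the logarithm is squared. If instead $\ell\ll n^{-1/(2r+1)}\log(pn)$ and the errors are Gaussian, no uniformly sparsistent estimator attains even the usual rate.

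*Key words and phrases:* Functional sparsity, longitudinal data, oracle property, Pinsker constant, sparsistency.

## 1. Introduction

In the varying coefficient model
$$y(t)=x(t)^T\beta(t)+\epsilon(t),\qquad t\in[0,1],\tag{1.1}$$
the effects $\beta=(\beta_1,\dots,\beta_p)^T$ of the covariates change with time. A coefficient may vanish everywhere (global sparsity) or on some intervals (local sparsity). Following Wang and Kai (2015), both cases are called functional sparsity.

Tu, Park and Wang (2020) treated the two cases together for longitudinal data, using B-splines and a group bridge penalty. They take $p$ fixed and assume bounded second derivatives. Their Theorem 1 gives $\|\hat\beta-\beta\|=O_p(n^{-2/5})$ under a tuning condition (S1). Their Theorem 2 adds a condition (S2), and states that the estimate vanishes on null knot intervals with probability tending to one. We show in Proposition 1 that, with knot numbers of order $n^{1/5}$, these two conditions are incompatible whenever a coefficient is locally but not globally sparse.

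Other locally sparse estimators use kernel smoothing with a penalty (Kong, Bondell and Wu (2015); Fontaine et al. (2026)) or soft thresholding (Yang et al. (2023)). Wang et al. (2023) obtained minimax rates and support recovery for a weighted group bridge estimator, with a common time grid and a condition on how quickly the coefficients leave zero. In high dimensions, Klopp and Pensky (2015) derived minimax rates under global sparsity. Bodelet et al. (2026) gave error bounds and pointwise inference for a local lasso with a changing active set. These results do not tell us whether the unknown zero regions cost a constant factor in the maximal risk. Parametric theory suggests that the cost could be much larger, because the scaled maximal risk of every sparsistent estimator diverges there (Yang (2005); Leeb and Pötscher (2008)).

We show that there is no first-order cost when the null intervals are long enough. Under the conditions of Section 3, which include a bounded number of visits and of locally active covariates, one estimator has the following properties.

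- It vanishes on every null interval of length at least $\ell$, end points included, with probability tending to one. No lower bound on the nonzero coefficients is needed.
- Under Gaussian errors, its maximal risk equals, to first order, the minimax risk of an oracle who knows these intervals and the covariance.
- Both statements are uniform over the sparsity patterns, and $p$ may greatly exceed $n$.

For sub-Gaussian errors we require $\ell\gg n^{-1/(2r+1)}\log(pn)$, and this order is sharp. We know of no earlier exact constant, or uniform oracle property, for locally sparse varying coefficient models.

Several ingredients are borrowed. The filter and the Gaussian prior are due to Pinsker (1980). Localized priors and integrated inverse information appear in Golubev and Nussbaum (1990) and Efromovich (1996). Smoothing of raw least squares estimates follows Fan and Zhang (2000), and the polynomial boundary correction is in the spirit of Eubank and Speckman (1990). The role of the diagonal of the inverse covariance is known from Wang (2003). Our selection step rests on the fact that nonparametric testing is easier than estimation (Ingster (1993); Spokoiny (1996)), which Comminges and Dalalyan (2012) used for variable selection. It also uses sample splitting (Wasserman and Roeder (2009)), medians over groups (Nemirovsky and Yudin (1983)), and a rule related to the intersection of accepted models in Peters, Bühlmann and Meinshausen (2016).

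Section 2 defines the estimator, and Section 3 states its properties. The technical assumptions and all proofs are in the Supplementary Material that follows. The paper is theoretical and contains no numerical study.

## 2. Methodology

For subject $k=1,\dots,n$ we observe
$$y_{kl}=x_k(t_{kl})^T\beta(t_{kl})+\epsilon_{kl},\qquad l=1,\dots,n_k.$$
Let $V_k$ be the covariance matrix of the subject's errors, given the visit times. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2[0,1]$ norm of a scalar or vector function.

The procedure has four inputs: a resolution $\ell=\ell_n\in(0,1]$, an integer $s\ge2$ bounding the number of locally active covariates, a slowly growing number $a=a_n$, and an integer $G$ equal to $1$ or $\lceil\log(pn)\rceil$. Put
$$N=\lceil\sqrt n\,\rceil,\qquad R=\lceil\log n\rceil,\qquad L=G\log(pn).$$
Set aside four disjoint subsamples $\mathcal D_1,\dots,\mathcal D_4$ of $n_0=\lfloor n/a\rfloor$ subjects each. The remaining subjects form the main sample $\mathcal D_0$.

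### 2.1. Least squares estimation on fine bins

Partition $[0,1]$ into $N$ equal bins. A *model* $A=(A_c)$ assigns a set of covariates $A_c$ to each bin $c$. Let $\mathcal H_A$ be the space of $\mathbb R^p$-valued functions that are constant on each bin, and whose $i$th coordinate vanishes on $c$ unless $i\in A_c$.

Given a subsample and positive definite matrices $W_k$, the *raw estimate* minimizes
$$\sum_k\{y_k-X_kb\}^TW_k\{y_k-X_kb\},\qquad (X_kb)_l=x_k(t_{kl})^Tb(t_{kl}),$$
over $b\in\mathcal H_A$. If the minimizer is not unique, we take the one of least norm. The estimate is *unweighted* if every $W_k$ is the identity.

### 2.2. Window tests and sparsity

A *window* is a union of $\lfloor\ell N\rfloor$ consecutive bins. For a window $\Delta$, let $P_{\Delta,J}$ be the projection in $L_2(\Delta)$ onto polynomials of degree less than $J$.

Form $G$ pairs of disjoint groups from $\mathcal D_1$, each group having $n_1=\lfloor n_0/(2G)\rfloor$ subjects. For a set $B$ of covariates, each pair gives two unweighted raw estimates $b,b'$ in the model $A_c\equiv B$. Let $T(i,\Delta,J,B)$ be the median over the pairs of
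$$\langle P_{\Delta,J}b_i,\;P_{\Delta,J}b_i'\rangle .$$
Covariate $i$ is called *silent* on $\Delta$ if, for all $J=1,\dots,N$,
$$\max_{B_0\ni i,\ |B_0|\le s}\ \ \min_{B\supset B_0,\ |B|\le2s}T(i,\Delta,J,B)\le\tau_J:=\frac{a^2(\sqrt{JL}+L)}{n}.\tag{2.1}$$
The max–min form means that only correctly specified sets $B$ have to be analyzed. When $p\le s$, the left side is simply the statistic for the full model.

Let $\hat Z_i$ be the union of the windows on which $i$ is silent. The selected model is $\hat A_c=\{i:c\not\subset\hat Z_i\}$.

### 2.3. Covariance estimation

Let $\tilde b$ be the unweighted raw estimate from $\mathcal D_2$ in the model $\hat A$. On $\mathcal D_3$, compute the residuals
$$u_{kl}=[\,y_{kl}-x_k(t_{kl})^T\tilde b(t_{kl})\,]_R,$$
where $[\cdot]_R$ denotes clipping to $[-R,R]$.

Divide $[0,1]$ into $R$ equal cells. Estimate the error variance on a cell by averaging $u_{k1}^2$ over the subjects with $t_{k1}$ in that cell. Estimate the covariance on a product of two cells by averaging $u_{k1}u_{k2}$ over the subjects with $n_k\ge2$ and $(t_{k1},t_{k2})$ in that product. Empty averages are zero.

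For $k\in\mathcal D_0$, use these estimates to fill the upper triangle of a symmetric $n_k\times n_k$ matrix, and clip its eigenvalues to $[1/R,R]$. Call the result $\hat V_k$. Let $\hat b$ be the raw estimate from $\mathcal D_0$ in the model $\hat A$, with $W_k=\hat V_k^{-1}$.

### 2.4. Filtering

For an integer $\rho\ge1$ and $\nu\ge1$, let $F$ be the operator on $L_2[0,1]$ that multiplies the $j$th Fourier coefficient by
$$\lambda_j=(1-|2\pi j/\nu|^\rho)_+,\qquad j\in\mathbb Z.$$
Let $\Pi$ be the orthogonal projection onto the image under $\mathrm{Id}-F$ of the polynomials of degree at most $\rho$. Define
$$\Lambda_{\rho,\nu}=F+\Pi(\mathrm{Id}-F).$$
The second term removes the need for periodicity. We let $\Lambda_{\rho,\nu}$ act on vector functions coordinatewise. The candidate estimate $g_{\rho,\nu}$ has $i$th coordinate $\Lambda_{\rho,\nu}\hat b_i$ outside $\hat Z_i$, and zero on $\hat Z_i$.

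### 2.5. Choice of tuning parameters

Let $\check b$ be the unweighted raw estimate from $\mathcal D_4$ in the model $\hat A$. Let $\hat g$ minimize $\|g_{\rho,\nu}-\check b\|$ over $1\le\rho\le R$ and $\nu\in\{(1+1/R)^j:j\ge0\}\cap[1,n]$. The final estimator is
$$\hat\beta=\hat g\,\min(1,\,n/\|\hat g\|).$$
The last factor only bounds the loss on events of very small probability.

## 3. Large-Sample Properties

Assumptions (A1)–(A4) are listed in Section S1. Briefly, (A1) requires boundedly many visits at i.i.d. times with density $f$. Assumption (A2) requires bounded covariates, with $\Sigma(t)=Ex(t)x(t)^T$ continuous and satisfying a sparse eigenvalue bound. Under (A3), the error is a mean-square continuous process plus measurement error. The optional assumption (A4) makes the errors sub-Gaussian. The integers $r\ge1$, $s\ge2$ and the radius $Q>0$ are fixed, while $p$ may depend on $n$.

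A *pattern* is a family $Z=(Z_1,\dots,Z_p)$ in which each $Z_i\subset[0,1]$ is a finite, possibly empty, union of closed intervals of length at least $\ell$. Global sparsity is the case $Z_i=[0,1]$. For an interval $\Delta$ and a time $t$, put
$$S_\Delta=\{i:\Delta\not\subset Z_i\},\qquad S(t)=\{i:t\notin Z_i\}.$$
Let $\mathcal Z$ be the set of patterns with $|S_\Delta|\le s$ for all intervals $\Delta$ of length at most $\ell$. This is no restriction if $p\le s$. Define
$$\Theta(Z)=\Big\{\beta\in (W_2^r[0,1])^p:\ \|\beta\|^2+\|\beta^{(r)}\|^2\le Q,\ \ \beta_i=0\text{ on }Z_i\text{ for all }i\Big\}.$$
Outside $Z_i$, the function $\beta_i$ may be arbitrarily small or zero.

The local information matrix is
$$I(t)=f(t)w(t)\Sigma(t),\qquad w(t)=E\{n_k(V_k^{-1})_{11}\mid t_{k1}=t\}.$$
Writing $I_S$ for the principal submatrix indexed by $S$, we set
$$v(Z)=\int_0^1\operatorname{tr}\{I_{S(t)}(t)^{-1}\}\,dt,\qquad
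\mathcal P(Z)=\{(2r+1)Q\}^{\frac1{2r+1}}\Big\{\frac{r\,v(Z)}{\pi(r+1)}\Big\}^{\frac{2r}{2r+1}},$$
where the trace is zero if $S(t)$ is empty. Our tuning condition is the following.

**(R)** Either $G=\lceil\log(pn)\rceil$, or $G=1$ and (A4) holds. In addition, $a\to\infty$, $a\le\log n$, and
$$\frac{\ell\,n^{1/(2r+1)}}{a^5\,G\log(pn)}\to\infty .$$

Because $a$ may grow arbitrarily slowly, (R) can be met whenever $\ell\gg n^{-1/(2r+1)}\log(pn)$ for sub-Gaussian errors. With finite variance only, it can be met whenever $\ell\gg n^{-1/(2r+1)}\log^2(pn)$. If $p$ is at most polynomial in $n$, the choice $\ell=1/\log n$, $a=\log n$ satisfies (R) for every $r$.

**Theorem 1** (Oracle efficiency). *Under* (A1)–(A3) *and* (R), *uniformly in $Z\in\mathcal Z$,*
$$\sup_{\beta\in\Theta(Z)}E\|\hat\beta-\beta\|^2\le\{\mathcal P(Z)+o(1)\}\,n^{-2r/(2r+1)}.$$

**Theorem 2** (Sparsistency). *Under the same assumptions, there is a sequence $\delta_n\to0$ with the following property. For all large $n$, all $Z\in\mathcal Z$ and all $\beta\in\Theta(Z)$, with probability at least $1-n^{-4}$,*
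$$Z_i\subset\hat Z_i\ \text{ for all }i,\qquad\sum_{i=1}^p\int_{\hat Z_i}\beta_i^2\le\delta_n\,n^{-2r/(2r+1)}.\tag{3.1}$$
*In particular, $\hat\beta_i=0$ on $Z_i$ for all $i$.*

The second part of (3.1) says that the signal wrongly set to zero is of smaller order than the minimax estimation error. The next theorem shows that the constant in Theorem 1 cannot be lowered, even by an oracle.

**Theorem 3** (Oracle lower bound). *Assume* (A1)–(A3), *Gaussian errors, and $\ell n^{1/(2r+1)}\to\infty$. Then, uniformly in $Z\in\mathcal Z$,*
$$\inf_{\tilde\beta}\sup_{\beta\in\Theta(Z)}E\|\tilde\beta-\beta\|^2\ge\{\mathcal P(Z)-o(1)\}\,n^{-2r/(2r+1)}.$$
*The estimators $\tilde\beta$ may depend on $Z$, $r$, $Q$, and the laws of the design and the errors.*

The constant reflects three gains. Inactive coordinates contribute no variance. The active coordinates are estimated with the inverse of the submatrix $I_{S(t)}$, rather than a submatrix of $I^{-1}$. Finally, correlation is exploited, since $w(t)\ge E(n_k)/\operatorname{var}\epsilon(t)$.

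For example, take two centered covariates with unit variances and correlation $\varrho$. Let $Z_1=[0,1/2]$ and $Z_2=[1/2,1]$, and let $fw$ be constant. Then $\mathcal P(Z)$ is $\{(1-\varrho^2)/2\}^{2r/(2r+1)}$ times the constant for the ball without zero regions. For $r=2$ and $\varrho=0.8$, this factor is about $1/4$.

The order of $\ell$ required for sub-Gaussian errors is sharp.

**Theorem 4** (Resolution limit). *Assume* (A1)–(A3), *Gaussian errors, and $\ell n^{1/(2r+1)}/\log(pn)\to0$. Suppose that, for every $Z\in\mathcal Z$ and $\beta\in\Theta(Z)$, an estimator $\tilde\beta$ satisfies $P(\tilde\beta_i=0$ a.e. on $Z_i$ for all $i)\ge1/2$. Then*
$$n^{2r/(2r+1)}\sup_{Z\in\mathcal Z}\ \sup_{\beta\in\Theta(Z)}E\|\tilde\beta-\beta\|^2\to\infty .$$

We now return to the setting of Tu, Park and Wang (2020).

**Corollary 1.** *Assume* (A1)–(A3). *Let $p$ and $\beta$ be fixed, with bounded second derivatives. Take $s=\max(p,2)$, $G=\lceil\log(pn)\rceil$, $a=(\log n)^{1/6}$ and $\ell=\min(1,n^{-1/5}\log^3n)$. Then*
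$$E\|\hat\beta-\beta\|^2=o(n^{-4/5}).$$
*With probability tending to one, each $\hat\beta_i$ vanishes on every interval of length at least $\ell$ on which $\beta_i$ vanishes.*

A function with finitely many null intervals therefore has all of them set to zero, with probability tending to one. The little-$o$ rate is a fixed-function phenomenon (Brown, Low and Zhao (1997)) and does not conflict with Theorem 3.

For comparison, we recall the notation of Tu, Park and Wang (2020). Their splines have degree $d$ and equally spaced knots. The set $\mathcal A_{i1}$ indexes the knot intervals on which $\max|\beta_i|>C_iK_n^{-2}$. The vector $\tilde\alpha^0_{A_{ig}}$ holds the $d+1$ coefficients, active on interval $g$, of a sparse spline approximant with uniform error $O(K_n^{-2})$. With penalty level $\lambda_n$ and exponent $\gamma\in(0,1)$, their conditions are
$$\text{(S1)}\ \ \lambda_n\Big(\sum_i\sum_{g\in\mathcal A_{i1}}\|\tilde\alpha^0_{A_{ig}}\|_1^{2(\gamma-1)}\Big)^{1/2}=O(n^{1/2}),\qquad\text{(S2)}\ \ \lambda_nK_n^{\gamma-1}n^{-\gamma/2}\to\infty .$$

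**Proposition 1.** *Let $K_n$ and all knot numbers be of exact order $n^{1/5}$. Suppose some $\beta_i$ has a bounded second derivative and vanishes on an interval, but not identically. Then* (S1) *and* (S2) *cannot both hold.*

Our results concern the estimator of Section 2, and we make no claim for the group bridge. We do not determine the exact risk when $\ell\asymp n^{-1/(2r+1)}\log(pn)$, or whether the squared logarithm is needed for heavy tails. When $p>s$, the rule (2.1) examines of order $p^{2s}$ sets, so it is feasible only for small $s$.

## Supplementary Material

### S1. Technical assumptions

**(A1)** The subjects are i.i.d., and $1\le n_k\le M$. The visit times, labelled in random order, are i.i.d. with a continuous positive density $f$ on $[0,1]$. The number of visits, the times, the covariate process, and the error components in (A3) are mutually independent.

**(A2)** The coordinates of $x(t)$ are uniformly bounded. Principal submatrices of $\Sigma(t)$ of order at most $2s$ have eigenvalues uniformly bounded away from zero. The entries of $\Sigma$ have a common modulus of continuity.

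**(A3)** We have $\epsilon_{kl}=\zeta_k(t_{kl})+e_{kl}$. Here $\zeta_k$ is a centered process with continuous covariance function $\Gamma$, and the $e_{kl}$ are i.i.d. and centered, with variance $\sigma^2\in(0,\infty)$.

**(A4)** For some $c_0>0$, $\sup_tE\exp[c_0\{\zeta_k(t)+e_{k1}\}^2]<\infty$.

All processes are jointly measurable. The laws of $n_k$, the times and the errors do not depend on $n$, and neither do the bounds in (A2). "Gaussian errors" means that $\zeta_k$ and $e_{kl}$ are Gaussian.

### S2. Preliminary lemmas

Write $h=n^{-1/(2r+1)}$, so that $1/(nh)=h^{2r}$. Constants $C$ do not depend on $n,p,Z$ or $\beta$. Order symbols are uniform in $Z$ and $\beta$ unless stated otherwise, and $n$ is large throughout. The *design* of a subsample consists of its visit numbers, times and covariates.

The eigenvalues of $V_k$ lie in $[\sigma^2,C]$. Hence $w$ is continuous and positive, the eigenvalues of $I_S(t)$ lie in $[C^{-1},C]$ for $|S|\le s$, and $v(Z)\le C$. The interpolation inequality $\|g'\|^2\le C(\|g\|^2+\|g^{(r)}\|^2)$ gives $\|\beta'\|^2\le C$ on $\Theta(Z)$. Condition (R) implies $\ell/h\to\infty$ and $aL\le1/h\le n^{1/3}$. In particular, windows have length between $\ell/2$ and $\ell$.

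For bounded functions $\phi,\phi'$ (not derivatives), separating the terms $l=l'$ from the others gives
$$E\sum_{l,l'}\phi(t_{kl})x_{ki}(t_{kl})(V_k^{-1})_{ll'}x_{ki'}(t_{kl'})\phi'(t_{kl'})=\int\phi\,\phi' I_{ii'}+O\Big(\int|\phi|\int|\phi'|\Big).\tag{S.1}$$

The *design event* of a subsample of size $m$ is the event that the following two bounds hold in every bin.

- The bin contains at most $Cm/N$ visits.
- For each $|B|\le2s$, the sum of $x_Bx_B^T$ over these visits has eigenvalues at least $C^{-1}m/N$.

**Lemma 1.** *Under* (R), *the design events of $\mathcal D_0,\mathcal D_2,\mathcal D_3,\mathcal D_4$ and of all groups in $\mathcal D_1$ hold together with probability at least $1-n^{-5}$.*

*Proof.* Each subject contributes a bounded amount, with variance at most $C/N$, to a bin count or to an entry of a bin Gram matrix. By Bernstein's inequality, a deviation of $\eta m/N$ from the mean has probability at most $2\exp(-\eta^2m/(CN))$ for $\eta\le1$. A small fixed $\eta$ suffices, by (A1) and (A2). We have $m/N\ge C^{-1}\sqrt n/(aG)\ge C^{-1}n^{1/6}\log(pn)$, so a union bound completes the proof. ∎

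For a model $A$, let $\mathcal O(A)=\sum_c\sum_{i\notin A_c}\int_c\beta_i^2$ be the omitted energy.

**Lemma 2.** *Consider a subsample of size $m$ on its design event. Let $|A_c|\le2s$ for all $c$, and let all $W_k$ have eigenvalues in a common interval $[w_0,\kappa w_0]$. Suppose $A$ and the $W_k$ do not involve the errors $\epsilon$ of this subsample. Then the raw estimate equals $\beta+d+\xi$, where $d$ does not involve $\epsilon$, $\xi=\mathcal L\epsilon$ for a linear map $\mathcal L$, and*
$$\|d\|^2\le C\kappa\{n^{-1}+\mathcal O(A)\},\qquad\|\mathcal L\|_{\rm op}^2\le C\kappa/m .$$
*For the unweighted estimate, this remains true when $d$, $\xi$ and $\mathcal O(A)$ are restricted to a window.*

*Proof.* Let $\mathcal Lu\in\mathcal H_A$ be the raw estimate computed from a response vector $u$, and let $X$ stack the $X_k$. On the design event, $|Xb|^2\ge C^{-1}m\|b\|^2$ for $b\in\mathcal H_A$. Since $X\mathcal L$ is a $W$-orthogonal projection, $|X\mathcal Lu|^2\le\kappa|u|^2$. These two facts bound $\mathcal L$.

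Let $\bar\beta$ be the $L_2$ projection of $\beta$ onto $\mathcal H_A$. Then $d=\bar\beta-\beta+\mathcal LX(\beta-\bar\beta)$. For $t\in c$, the vector $\beta(t)-\bar\beta(t)$ is supported in $S_c$, and
$$|\beta(t)-\bar\beta(t)|^2\le\frac2N\int_c|\beta'|^2+2N\sum_{i\notin A_c}\int_c\beta_i^2 .$$
Using $|S_c|\le s$, bounded covariates and the bin counts, we see that both $\|\beta-\bar\beta\|^2$ and $m^{-1}|X(\beta-\bar\beta)|^2$ are at most $C\{N^{-2}+\mathcal O(A)\}$. The unweighted estimate is computed bin by bin, which gives the last assertion. ∎

**Lemma 3.** *Let $\rho\ge r$ and $g\in W_2^r[0,1]$. Then*
$$\|(\mathrm{Id}-\Lambda_{\rho,\nu})g\|^2\le\nu^{-2r}\|g^{(r)}\|^2 .$$
*For fixed $g$ and $\rho>r$, the left side is $o(\nu^{-2r})$ as $\nu\to\infty$. Moreover,*
$$\sum_j\lambda_j^2\le1+\chi_\rho\nu,\qquad\chi_\rho=\frac{2\rho^2}{\pi(\rho+1)(2\rho+1)} .$$

*Proof.* Solving a triangular system, we can subtract from $g$ a polynomial of degree at most $r$ so that the remainder $g_0$ satisfies $g_0^{(j)}(0)=g_0^{(j)}(1)$ for $0\le j<r$. Then $g_0^{(r)}$ is $g^{(r)}$ minus its mean. The Fourier coefficients $c_j$ of $g_0$ therefore satisfy $\sum_j|2\pi j|^{2r}|c_j|^2\le\|g^{(r)}\|^2$.

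The operator $\mathrm{Id}-\Lambda_{\rho,\nu}=(\mathrm{Id}-\Pi)(\mathrm{Id}-F)$ annihilates the polynomial. Hence
$$\|(\mathrm{Id}-\Lambda_{\rho,\nu})g\|^2\le\sum_j\min(1,|2\pi j/\nu|^{2\rho})|c_j|^2 .$$
The first claim follows, and the second follows by dominated convergence. For the third, compare the sum over $j\ne0$ with $(\nu/\pi)\int_0^1(1-u^\rho)^2du$. ∎

### S3. Proof of Theorem 2

*Step 1: correctly specified sets.* Condition on the designs of the groups in $\mathcal D_1$, and suppose their design events hold. Fix $i,\Delta,J$ and a set $B\supset S_\Delta$ with $i\in B$ and $|B|\le2s$. Put $P=P_{\Delta,J}$ and $\mu=\|P\beta_i\|$.

No energy is omitted on $\Delta$. By Lemma 2, the statistic of one pair is
$$\langle P(\beta_i+d_i)+P\xi_i,\ P(\beta_i+d_i')+P\xi_i'\rangle ,$$
where $d_i,d_i'$ have norm at most $Cn^{-1/2}$ on $\Delta$. The vectors $P\xi_i,P\xi_i'$ are independent and centered, lie in a $J$-dimensional space, and have covariance at most $(C/n_1)\mathrm{Id}$. Also $1/n_1\le CaG/n$. Consider the bounds
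$$|\langle u,P\xi_i'\rangle|\le C\|u\|\sqrt{\frac{aL}n},\qquad
|\langle u',P\xi_i\rangle|\le C\|u'\|\sqrt{\frac{aL}n},\qquad
|\langle P\xi_i,P\xi_i'\rangle|\le\frac{Ca(\sqrt{JL}+L)}n,\tag{S.2}$$
with $u=P(\beta_i+d_i)$ and $u'=P(\beta_i+d_i')$. Fix an arbitrary exponent $q>0$.

Suppose first that $G=1$ and (A4) holds. Subjects are independent and $n_k\le M$, so the stacked error vector is sub-Gaussian with a bounded constant. Thus $P\xi_i$ and $P\xi_i'$ are sub-Gaussian with variance proxy $Ca/n$. The first two bounds in (S.2) are sub-Gaussian tail bounds. A net of the unit sphere gives $\|P\xi_i\|^2\le Ca(J+L)/n$, and conditioning on $\xi_i$ then gives the third. For $C$ large enough, (S.2) fails with probability at most $(pn)^{-q}$.

Suppose next that $G=\lceil\log(pn)\rceil$. We have $E\langle P\xi_i,P\xi_i'\rangle^2\le CJ/n_1^2$ and $G^2\le2L$. By Chebyshev's inequality, (S.2) fails for a given pair with probability at most $\pi_0$, where $\pi_0$ is as small as we wish if $C$ is large. It fails for at least half of the independent pairs with probability at most $2^G\pi_0^{G/2}\le(pn)^{-q}$.

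In either case, outside an event of probability $(pn)^{-q}$,
$$|T(i,\Delta,J,B)-\mu^2|\le C\mu\sqrt{aL/n}+C\tau_J/a\le\tfrac12\mu^2+\tfrac12\tau_J.\tag{S.3}$$
There are at most $pN^2(p+1)^{2s}$ choices of $(i,\Delta,J,B)$. Taking $q$ large and using Lemma 1, we see that (S.3) holds for all of them with probability at least $1-n^{-4}$. We work on this event.

*Step 2: null intervals are covered.* Suppose every bin of a window $\Delta$ meets $Z_i$. Then $\beta_i$ has a zero in each of these bins, so
$$\mu^2\le\int_\Delta\beta_i^2\le N^{-2}\|\beta_i'\|^2\le C/n\le\tau_J/3 .$$
Given any $B_0$ in (2.1), choose $B=B_0\cup S_\Delta$. By (S.3), $T(i,\Delta,J,B)\le\tau_J$, so $i$ is silent on $\Delta$.

The bins that meet a component of $Z_i$ form a run of at least $\ell N$ bins. This run is a union of windows of the kind just considered. Hence $Z_i\subset\hat Z_i$.

*Step 3: silent windows carry little energy.* Let $i\in S_\Delta$ be silent on $\Delta$. Taking $B_0=S_\Delta$ in (2.1) yields a set $B\supset S_\Delta$ with $T(i,\Delta,J,B)\le\tau_J$. Then (S.3) gives $\mu^2\le3\tau_J$.

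Jackson's inequality (DeVore and Lorentz (1993), Chapter 7) states that, for $J>r$,
$$\|g-P_{\Delta,J}g\|_{L_2(\Delta)}\le C_r(|\Delta|/J)^r\|g^{(r)}\|_{L_2(\Delta)} .$$
Therefore, for $r<J\le N$,
$$\int_\Delta\beta_i^2\le3\tau_J+C(\ell/J)^{2r}\int_\Delta(\beta_i^{(r)})^2.\tag{S.4}$$
This also holds, trivially, if $i\notin S_\Delta$.

Cover $[0,1]$ by at most $3/\ell$ reference windows, disjoint except possibly for the last. On a reference window $\Delta_0$, at most $s$ coefficients are nonzero. For each of them, $\hat Z_i\cap\Delta_0$ is covered by at most two silent windows meeting $\Delta_0$, namely the nearest one from the left and the nearest one from the right. These lie in the threefold enlargement of $\Delta_0$, and the enlargements have bounded overlap. Summing (S.4) gives
$$\sum_i\int_{\hat Z_i}\beta_i^2\le C\tau_J/\ell+C(\ell/J)^{2r}.$$
Take $J=\lceil a\ell/h\rceil$, which lies in $(r,N]$, and put $\omega=\ell/(hL)$. The right side is at most
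$$Ch^{2r}\{(a^5/\omega)^{1/2}+a^2/\omega+a^{-2r}\},$$
which is $o(h^{2r})$ by (R). ∎

### S4. Proof of Theorem 1

Let $\mathcal G$ be the event (3.1), which depends only on $\mathcal D_1$. On $\mathcal G$, every bin meeting $Z_i$ lies in $\hat Z_i$. Thus
$$\hat A_c\subset S(t)\ \text{ for all }t\in c,\qquad\mathcal O(\hat A)\le\delta_nh^{2r}.\tag{S.5}$$

**Lemma 4.** *There is a sequence $\eta_n\to0$ such that, conditionally on $\mathcal D_1$ and on $\mathcal G$, the following holds with probability $1-O(n^{-1/4})$ over $\mathcal D_2$ and $\mathcal D_3$. For every possible visit schedule,*
$$(1-\eta_n)V_k\preceq\hat V_k\preceq(1+\eta_n)V_k.\tag{S.6}$$

*Proof.* On the design event of $\mathcal D_2$, Lemma 2 and (S.5) bound the conditional mean of $\|\tilde b-\beta\|^2$ by $C(h^{2r}+N/n_0)\le Cn^{-1/2}\log n$. By Markov's inequality, $\|\tilde b-\beta\|\le R^{-3}$ with probability $1-O(n^{-1/4})$. Condition on such a $\tilde b$.

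The vector $\tilde b(t)-\beta(t)$ has at most $s$ nonzero entries. Given the cell containing $t_{kl}$, the mean of $|u_{kl}-[\epsilon_{kl}]_R|$ is therefore at most $CR^{1/2}R^{-3}$. Replacing $u_{kl}$ by $[\epsilon_{kl}]_R$ changes the expected cell averages by $O(R^{-3/2})$.

The family $\{\zeta(t)+e:t\in[0,1]\}$ is compact in $L_2(P)$, because $\Gamma$ is continuous. The clipping maps are contractions of $L_2(P)$ that converge pointwise to the identity, so they converge uniformly on this family. Removing the clipping therefore changes the expected averages by $o(1)$. By uniform continuity of $\Gamma$, these expectations are uniformly within $o(1)$ of the corresponding entries of $V_k$.

Except with probability $O(n^{-4})$, every relevant cell or product of cells contains at least $C^{-1}n_0/R^2$ subjects. Products of cells are relevant only if $P(n_k\ge2)>0$. The summands are bounded by $R^2$, so Hoeffding's inequality places all averages within $1/R$ of their expectations, except with probability $O(n^{-4})$. The matrices have order at most $M$, and $V_k$ has eigenvalues in $[\sigma^2,C]$. Thus eigenvalue clipping is inactive, and (S.6) follows. ∎

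Fix $\rho\ge r$ and a constant $b>1$. Let $\nu$ be a grid value with $1/b\le\nu h\le b$. Write $\Lambda=\Lambda_{\rho,\nu}$ and $g=g_{\rho,\nu}$. We shall prove that
$$E\|\hat\beta-\beta\|^2\le\|(\mathrm{Id}-\Lambda)\beta\|^2+\chi_\rho\,v(Z)\,\nu/n+o(h^{2r}),\tag{S.7}$$
where the remainder may depend on $\rho$ and $b$.

Let $\Omega$ be the intersection of $\mathcal G$ with the design events of $\mathcal D_0$ and $\mathcal D_4$. Since $\|\hat\beta\|\le n$, the complement of $\Omega$ contributes $O(n^{-2})$ to the risk. Also $\|\hat\beta-\beta\|\le\|\hat g-\beta\|$, because $\hat\beta$ is the projection of $\hat g$ onto a ball containing $\beta$.

*Step 1: the information matrix.* Condition on $\mathcal D_1,\mathcal D_2,\mathcal D_3$, with $\mathcal G$ in force, and let $m=|\mathcal D_0|\sim n$. The space $\mathcal H_{\hat A}$ has dimension at most $sN$. We use its orthonormal basis consisting of the functions $\sqrt N1_c$ placed in coordinates $i\in\hat A_c$. Let $U_k$ be the matrix of $X_k$ in this basis, and put
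$$H=m^{-1}\sum_{k\in\mathcal D_0}U_k^TV_k^{-1}U_k .$$
Let $D$ be block diagonal, with blocks $D_c=N\int_cI_{\hat A_c}(t)\,dt$.

By (S.1), the entries of $EH-D$ are $O(1/N)$, so its Frobenius norm is bounded. Each $U_k^TV_k^{-1}U_k$ has Frobenius norm at most $CN$, so $E\|H-EH\|_F^2\le CN^2/m\le C$. On the design event $\mathcal E_0$ of $\mathcal D_0$, both $H$ and $D$ are at least $C^{-1}\mathrm{Id}$. Hence
$$E\big(\|H^{-1}-D^{-1}\|_F\,1_{\mathcal E_0}\big)\le C.\tag{S.8}$$

*Step 2: the filtered variance.* Let $\mathcal T$, $\mathcal T_1$ and $\mathcal T_2$ be the restrictions to $\mathcal H_{\hat A}$ of $\Lambda$, $F$ and $\Pi(\mathrm{Id}-F)$. At most $2s/\ell$ covariates have $Z_i\ne[0,1]$. So $\mathcal T_2$ has rank $O(1/\ell)=o(1/h)$, and its norm is at most one.

Every Fourier coefficient of $\sqrt N1_c$ has modulus at most $N^{-1/2}$. Therefore $\|F\sqrt N1_c\|^2\le N^{-1}\sum_j\lambda_j^2$. The matrix $D^{-1}$ links only basis elements of the same bin, and $\mathcal T_1$ maps different coordinates to orthogonal functions. It follows that
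$$\operatorname{tr}(\mathcal T_1D^{-1}\mathcal T_1^*)\le\sum_j\lambda_j^2\cdot\frac1N\sum_c\operatorname{tr}D_c^{-1}\le(1+\chi_\rho\nu)\,v(Z).$$
The last step uses convexity of the trace of the inverse. It also uses (S.5), together with $\operatorname{tr}I_A^{-1}\le\operatorname{tr}I_S^{-1}$ for $A\subset S$.

The triangle inequality for the Hilbert–Schmidt norm now gives
$$\operatorname{tr}(\mathcal TD^{-1}\mathcal T^*)\le\chi_\rho v(Z)\nu+o(1/h),\qquad\|\mathcal T\|_F^2=O(1/h).$$
Since $\|\mathcal T\|_{\rm op}\le2$, we have $\|\mathcal T^*\mathcal T\|_F=O(h^{-1/2})$. Combining this with (S.8) and the Cauchy–Schwarz inequality, we obtain
$$E\{\operatorname{tr}(\mathcal TH^{-1}\mathcal T^*)1_{\mathcal E_0}\}\le\chi_\rho v(Z)\nu+o(1/h).\tag{S.9}$$

*Step 3: the risk of one candidate.* Write $\hat b=\beta+d+\xi$ as in Lemma 2. By the definition of $g$,
$$\|g-\beta\|^2\le\|(\Lambda-\mathrm{Id})\beta+\Lambda d+\mathcal T\xi\|^2+\mathcal O(\hat A).$$
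Given the design of $\mathcal D_0$, the vector $\xi$ is centered. By Lemma 3, $\|(\Lambda-\mathrm{Id})\beta\|=O(h^r)$.

Suppose (S.6) holds. Then $\kappa\le C$ in Lemma 2, so $\|\Lambda d\|=o(h^r)$. The sandwich formula for weighted least squares gives
$$\operatorname{cov}(\xi)\preceq\frac{1+\eta_n}{1-\eta_n}\,m^{-1}H^{-1}.$$
By (S.9), the conditional mean of $\|g-\beta\|^21_{\mathcal E_0}$ is at most the right side of (S.7).

If (S.6) fails, we still have $\kappa\le R^2$. Lemma 2 and $\|\mathcal T\|_F^2=O(1/h)$ then bound this conditional mean by $CR^2h^{2r}$. By Lemma 4, this case contributes $o(h^{2r})$. Thus $E(\|g-\beta\|^21_\Omega)$ is at most the right side of (S.7).

*Step 4: validation.* Write $\check b=\beta^*+\check\xi$ with $\beta^*=\beta+\check d$. On $\Omega$, $\|\check d\|=o(h^r)$. Let $Y$ be the maximum of $|\langle\check\xi,g'-g\rangle|/\|g'-g\|$ over the candidates $g'\ne g$, with $Y=0$ if there are none. There are at most $CR^3$ candidates, and they are independent of $\mathcal D_4$. Hence
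$$E(Y^21_\Omega)\le CR^3/n_0=o(h^{2r}).$$
The definition of $\hat g$ gives
$$\|\hat g-\beta^*\|^2-\|g-\beta^*\|^2\le2Y\|\hat g-g\|\le2Y(\|\hat g-\beta^*\|+\|g-\beta^*\|).$$
Therefore $\|\hat g-\beta\|\le\|g-\beta\|+2Y+2\|\check d\|$, and Minkowski's inequality proves (S.7).

*Step 5: optimization.* For $v>0$, the function $Q\nu^{-2r}+\chi_rv\nu/n$ is minimized at
$$\nu_*(v)=\Big\{\frac{\pi(r+1)(2r+1)Qn}{rv}\Big\}^{\frac1{2r+1}},\quad\text{with minimum }\ \frac{r\,v\,\nu_*(v)}{\pi(r+1)n}.\tag{S.10}$$
At $v=v(Z)$, this minimum equals $\mathcal P(Z)h^{2r}$.

Fix $\varepsilon>0$. Apply (S.7) and Lemma 3 with $\rho=r$ and the grid value nearest to $\nu_*(v(Z)+\varepsilon)$. Then $\nu h$ stays in a compact subset of $(0,\infty)$, and the ratio of adjacent grid values tends to one. We obtain the theorem with $v(Z)+\varepsilon$ in place of $v(Z)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

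*Proof of Corollary 1.* Condition (R) holds with $r=2$, and $\beta$ lies in the ball for some $Q$. Let $Z_i$ be the union of the maximal null intervals of $\beta_i$ of length at least $\ell$. Then $Z\in\mathcal Z$, and Theorem 2 gives the statement about zeros. Apply (S.7) with $\rho=3$ and $\nu\sim\varepsilon/h$. By Lemma 3, the first term is $o(h^4)$ for this fixed $\beta$. The second is at most $C\varepsilon h^4$, and $\varepsilon$ is arbitrary. ∎

### S5. Proof of Theorem 3

Fix a small $\varepsilon>0$. Since $\mathcal P(Z)$ is small when $v(Z)$ is, it suffices to treat patterns with $v=v(Z)\ge\varepsilon$.

*The basis.* We choose real orthonormal functions $\psi_1,\psi_2,\dots$ on $[0,1]$ inductively. Take $\psi_j$ in the span of the first $j+r$ functions of $1,\cos2\pi t,\sin2\pi t,\cos 4\pi t,\dots$. Require it to be orthogonal to its predecessors, and to satisfy $\psi_j^{(k)}(0)=0$ for $0\le k<r$. This is possible because there are only $j+r-1$ constraints. By periodicity, the same derivatives vanish at $1$. Also $\|\psi_j^{(r)}\|\le\{\pi(j+r)\}^r$.

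Fix a large integer $J$. Divide $[0,1]$ into
$$K=\lfloor(1-\varepsilon)\nu_*(v)/(\pi J)\rfloor\asymp1/h$$
equal blocks. Let $\psi_{uj}$ be $\psi_j$ rescaled to block $u$ with unit norm, and extended by zero. It belongs to $W_2^r[0,1]$.

Call a block *regular* if $S(t)$ equals a constant set $S_u$ on its interior. An open interval of length $\ell$ contains boundary points of at most $s$ of the sets $Z_i$, and at most two of each. So only $O(1/\ell)=o(K)$ blocks are irregular. Let $I_u$ be $I_{S_u}$ evaluated at the midpoint of block $u$. Sums over $u$ below run over regular blocks with $S_u\neq\emptyset$. By equicontinuity,
$$K^{-1}\sum_u\operatorname{tr}I_u^{-1}=v+o(1).$$

*The prior.* Let $\beta=\sum_u\sum_{1\le j<J-r}\theta_{uj}\psi_{uj}$. The vectors $\theta_{uj}$ are independent, supported on $S_u$, and distributed as
$$\theta_{uj}\sim N(0,\ n^{-1}\gamma_jI_u^{-1}),\qquad\gamma_j=\{J/(j+r)\}^r-1 .$$
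Then $\beta_i=0$ on $Z_i$. Riemann sums give
$$\sum_j\frac{\gamma_j}{1+\gamma_j}=\frac{Jr}{r+1}\{1+O(J^{-1})\},\qquad
\sum_j\gamma_j\{\pi(j+r)\}^{2r}=\frac{(\pi J)^{2r}Jr}{(r+1)(2r+1)}\{1+O(J^{-1})\}.$$
By (S.10) and the choice of $K$,
$$E\|\beta^{(r)}\|^2\le(1-\varepsilon)^{2r+1}Q\{1+O(J^{-1})+o(1)\}\le(1-\varepsilon)Q$$
when $J$ and $n$ are large. The variable $\|\beta^{(r)}\|^2$ is a sum of at most $K$ independent nonnegative Gaussian quadratic forms, each with mean $O(1/K)$. Its variance is therefore $O(1/K)$.

Let $\mathcal M$ be the linear space supporting the prior. Poincaré's inequality on each block gives $\|g\|\le K^{-r}\|g^{(r)}\|$ for $g\in\mathcal M$. Consequently, $P\{\beta\notin\Theta(Z)\}\to0$ and $E\|\beta\|^4=O(h^{4r})$.

*The Bayes risk.* Given the design, the model is Gaussian and linear in $\theta$. The posterior covariance is $(\Xi^{-1}+\sum_kU_k^TV_k^{-1}U_k)^{-1}$, where $\Xi$ is the prior covariance and $U_k$ now refers to the basis $\psi_{uj}$. By Jensen's inequality, the Bayes risk is at least
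$$\operatorname{tr}\{\Xi^{-1}+nE(U_1^TV_1^{-1}U_1)\}^{-1}.$$
For a positive definite matrix, the trace of the inverse is at least the sum of the traces of the inverses of its diagonal blocks. Since $(\int|\psi_{uj}|)^2\le1/K$, identity (S.1) shows that the $(u,j)$ diagonal block of $E(U_1^TV_1^{-1}U_1)$ is $I_u+o(1)$. The Bayes risk is thus at least
$$\frac{1-o(1)}n\sum_u\operatorname{tr}I_u^{-1}\sum_j\frac{\gamma_j}{1+\gamma_j}=(1-\varepsilon)\{1+O(J^{-1})+o(1)\}\,\mathcal P(Z)h^{2r},$$
again by (S.10).

*Restriction to the ball.* Project any estimator onto the closed convex set $\mathcal M\cap\Theta(Z)$. This does not increase its loss when $\beta$ lies in that set, and the projection has norm $O(h^r)$. By the Cauchy–Schwarz inequality, the event $\beta\notin\Theta(Z)$ contributes $o(h^{2r})$ to the Bayes risk of the projection. The maximal risk over $\Theta(Z)$ is therefore at least the Bayes risk minus $o(h^{2r})$. Let $n\to\infty$, then $J\to\infty$, and finally $\varepsilon\downarrow0$. ∎

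### S6. Proof of Theorem 4

Fix an arbitrarily large $b>0$. Use $K=\lfloor\min(1/\ell,c_b/h)\rfloor$ equal blocks, with $c_b>0$ small, and define $\theta$ by $K\theta^2=bh^{2r}$. Draw independent labels $z_u\in\{0,1,\dots,p\}$ with $P(z_u=0)=1/8$ and $P(z_u=i)=7/(8p)$. With $\psi_{u1}$ as in Section S5, put
$$\beta_i=\theta\sum_u1\{z_u=i\}\psi_{u1}.$$
Let $Z_i$ be the union of the closed blocks with $z_u\ne i$. Blocks have length at least $\ell$ and $s\ge2$, so $Z\in\mathcal Z$. If $c_b$ is small enough, then $\beta\in\Theta(Z)$.

The hypothesis on $\ell$ gives $n\theta^2=b/(hK)=o(\log(pn))$. It also gives $K\ge1/\{2h\log(pn)\}$, so that $\log(pK)\ge C^{-1}\log(pn)$.

Condition on the responses, the design and the processes $\zeta_k$. The remaining errors $e_{kl}$ are independent, so the labels are independent under this conditional law. Let $\mathrm{LR}_{ui}$ be the likelihood ratio of $z_u=i$ against $z_u=0$. Call $(u,i)$ *weak* if $\mathrm{LR}_{ui}\le\sqrt{pK}$. For a weak pair, the conditional probability of $z_u=i$ is at most $(1+\sqrt{p/K}/7)^{-1}$.

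Call block $u$ *claimed* if, for some weak pair $(u,i)$, the estimate $\tilde\beta_i$ is not a.e. zero on that block. Let $\mathcal S$ be the event that $\tilde\beta_i=0$ a.e. on $Z_i$ for all $i$. On $\mathcal S$, each claim must agree with the label of its block. Hence
$$P(\mathcal S,\ \text{at least }K/4\text{ blocks are claimed})\le\Big(1+\tfrac17\sqrt{p/K}\Big)^{-K/4}\le\Big(1+\tfrac17\sqrt{pK}\Big)^{-1/4}\to0 .$$

Call block $u$ *hidden* if $z_u\ne0$ and $(u,z_u)$ is weak. Given $z_u=i$ and the design, $\log\mathrm{LR}_{ui}$ is $N(\delta/2,\delta)$, where
$$\delta=\sigma^{-2}\theta^2\sum_{k,l}x_{ki}(t_{kl})^2\psi_{u1}(t_{kl})^2,\qquad E\delta\le Cn\theta^2=o(\log(pK)).$$
By Markov's inequality, a block fails to be hidden with probability at most $1/8+o(1)$. Applying Markov's inequality again, more than half of the blocks are hidden with probability at least $3/4-o(1)$.

Since $P(\mathcal S)\ge1/2$, at least $K/4$ blocks are hidden and unclaimed with probability at least $1/4-o(1)$. Each such block adds $\theta^2$ to the loss. The maximal risk is thus at least $\{b/16-o(1)\}h^{2r}$, and $b$ is arbitrary. ∎

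### S7. Proof of Proposition 1

For large $n$, the function $\beta_i$ has knot intervals both inside and outside $\mathcal A_{i1}$. So some $g\in\mathcal A_{i1}$ is adjacent to a knot interval on which $|\beta_i|\le C_iK_n^{-2}$. By the mean value theorem, $|\beta_i'|=O(K_n^{-1})$ at some point of the latter interval. Since $\beta_i''$ is bounded, $|\beta_i|=O(K_n^{-2})$ on interval $g$. The same bound then holds for the spline approximant.

The $d+1$ B-splines active on a knot interval form a basis of the polynomials of degree at most $d$ there. With equally spaced knots, only finitely many such bases occur up to rescaling. Hence $\|\tilde\alpha^0_{A_{ig}}\|_1=O(K_n^{-2})$. This single term in (S1) forces $\lambda_n=O(n^{1/2}K_n^{-2(1-\gamma)})$. Therefore
$$\lambda_nK_n^{\gamma-1}n^{-\gamma/2}=O\{(n^{1/2}K_n^{-3})^{1-\gamma}\}=O(n^{-(1-\gamma)/10})\to0,$$
which contradicts (S2). ∎
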